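# Limits of generalized ridge improvement in multivariate linear regression with unrecorded explanatory variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In normal multivariate linear regression with unknown covariance, the generalized ridge estimators of Mori and Suzuki dominate the maximum likelihood estimator under the squared risk even on a wrong candidate model, provided that the full model is right. We determine how far this proviso can be relaxed. If one explanatory variable of unrestricted strength may be missing from the data, the maximum likelihood estimator is admissible for every number $p$ of responses. If the missing variables contribute at most $\omega$ times the noise variance, we bound the Bayes risk reduction of every dominating estimator under normal priors.

Let $p\to\infty$ and $p/n\to c<1$, where $n$ is the sample size, with fixed numbers of recorded and missing variables. For fixed $\omega$ and a fixed prior, a closed-form generalized ridge estimator that does not use the prior dominates and attains our bound with the exact constant. The estimator recommended by Mori and Suzuki stops dominating when $\omega$ exceeds $1$. For general estimators the threshold is of order $\sqrt p$. Below it a dominating estimator can remove almost all the risk at the origin, and above it almost none.

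## 1 Introduction

Shrinkage estimators are widely used in multivariate linear regression, and many are known to dominate the maximum likelihood estimator. In model selection one also wants domination on models that are wrong. We study this question when some relevant explanatory variables were never recorded. The model is

$$Y\sim\mathcal N_{n\times p}(M,\Sigma\otimes I_n),\qquad M=AB+UB_U .$$

Here $A$ is a known $n\times k$ matrix of rank $k<n$, and $U$ is a nonrandom $n\times r$ matrix of unrecorded variables, with $r\ge1$. The matrices $U$, $B$, $B_U$ and $\Sigma\succ0$ are unknown.

Put $m=n-k$. The residual matrix $S_F$ of the full model $F=\{1,\dots,k\}$ has noncentrality matrix

$$\Omega=\Sigma^{-1/2}M^\top\{I_n-A(A^\top A)^{-1}A^\top\}M\Sigma^{-1/2}.$$

For $0\le\omega\le\infty$, let

$$\mathcal M(\omega)=\{(M,\Sigma):\ \operatorname{rank}\Omega\le r,\ \lambda_{\max}(\Omega)\le m\omega\}.$$

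Thus, in every linear combination of the responses, the unrecorded variables add at most $\omega$ times the noise variance to the expected residual mean square. The class $\mathcal M(0)$ says that the full model is right.

Fix a candidate model $J\subset F$ with $q=|J|\ge1$, and let $A_J$ consist of the corresponding columns of $A$. An estimator on $J$ is any measurable $q\times p$ matrix function $\Phi$ of $Y$. Its squared risk and its gain over the maximum likelihood estimator $\hat B_J=(A_J^\top A_J)^{-1}A_J^\top Y$ are

$$R_{\rm S}(M,\Sigma,\Phi)=\mathrm E\operatorname{tr}\{\Sigma^{-1}(A_J\Phi-M)^\top(A_J\Phi-M)\},$$

$$G(M,\Sigma,\Phi)=R_{\rm S}(M,\Sigma,\hat B_J)-R_{\rm S}(M,\Sigma,\Phi).$$

Let $\mathcal D(\omega)$ be the set of estimators whose gain is nonnegative throughout $\mathcal M(\omega)$.

Mori and Suzuki (2016, Theorem 2) constructed generalized ridge estimators with positive gain on $\mathcal M(0)$ for every $J$. Their argument needs a central Wishart matrix, as do those of Konno (1991), Tsukuma (2009) and Chételat and Wells (2012). For a single response, Mittelhammer (1984) showed that the Stein rule can lose its domination when regressors are omitted. Ohtani (1993) and Namba (2002) compared the exact risks of particular shrinkage estimators in that setting. We know of no earlier bound covering all estimators, nor of an optimal estimator for this problem.

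We measure improvement under the prior of Mori and Suzuki. Write $(A_J^\top A_J)^{-1}=P_JD_JP_J^\top$, with $P_J$ orthogonal and $D_J=\operatorname{diag}(d_{J,i})$. Let $M=A_JB_J$, where the rows of $D_J^{-1/2}P_J^\top B_J$ are independent $\mathcal N_p(0,\tau_i\Sigma)$ with $\tau_i\ge0$. Let $G_\tau(\Sigma,\Phi)$ be the prior mean of the gain, and put

$$G^*(\tau,\omega)=\sup_{\Phi\in\mathcal D(\omega)}G_\tau(\Sigma,\Phi).$$

This does not depend on $\Sigma$, because $\mathcal D(\omega)$ is invariant under nonsingular linear transformations of the responses. Without the constraint, the supremum would be the Bayes gain $p\sum_i(1+\tau_i)^{-1}$. Restricted Bayes problems of this type go back to Hodges and Lehmann (1952) and Efron and Morris (1971).

In this paper, we show that $G^*$ is governed by the following quantities. For $\beta\in\mathbb R^q$, let

$$\gamma(\beta)=\sum_{i=1}^q\{2\beta_i-(1+\tau_i)\beta_i^2\},\qquad \ell(\beta)=\max_{|I|\le r}\sum_{i\in I}\tau_i\beta_i^2 .$$

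With $\tau_{\min}=\min_i\tau_i$, define

$$\Psi(\tau,\omega)=\max\{\gamma(\beta):\ \omega\ell(\beta)\le\gamma(\beta)\},\qquad Q(\tau,\omega)=\frac1{1+\tau_{\min}+\omega(\tau_{\min}+p^{-1/2})}.$$

First, $\mathcal D(\infty)$ contains only $\hat B_J$. Next, suppose that $k$ and $r$ are fixed, $p\to\infty$, $p/n\to c<1$, and $\omega$ and $\tau_{\min}$ grow subexponentially in $n$, if at all. Then $G^*$ is of order $pQ$. If also $\min(\omega,1/\tau_{\min})=o(\sqrt p)$, then $G^*/(p\Psi)\to1$. For example, when $q=1$,

$$\Psi(\tau,\omega)=\begin{cases}1/(1+\tau),&\omega\tau\le1+\tau,\\[2pt] 4\omega\tau/(1+\tau+\omega\tau)^2,&\omega\tau>1+\tau.\end{cases}$$

Both the order and the constant are attained by generalized ridge estimators whose gain, for large $p$, is positive at every point of $\mathcal M(\omega)$.

Section 2 proves the bounds that hold for all estimators. Section 3 finds the tolerance of the estimators of Mori and Suzuki, constructs our estimator and proves its optimality. Section 4 evaluates the limits numerically, and Section 5 concludes.

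## 2 Limits of improvement under the squared risk

In this section, we bound the gain of an arbitrary member of $\mathcal D(\omega)$. The results are nonasymptotic and need no relation between $p$ and $n$.

We begin by rotating the coordinates. The matrix $O_J=A_JP_JD_J^{1/2}$ has orthonormal columns. Extend it to an orthogonal matrix $(O_J,O_1,O_2)$ such that $(O_J,O_1)$ spans the column space of $A$. Put

$$X=O_J^\top Y,\quad X^\circ=O_1^\top Y,\quad Z=O_2^\top Y,\quad \Theta=O_J^\top M,\quad \Gamma=O_2^\top M .$$

Then $S_F=Z^\top Z$ and $\Omega=\Sigma^{-1/2}\Gamma^\top\Gamma\Sigma^{-1/2}$. Every estimator has the form $\Phi=P_JD_J^{1/2}(X-g)$ with $g=g(X,X^\circ,Z)$. If $g$ is square integrable, then

$$G(M,\Sigma,\Phi)=\mathrm E\operatorname{tr}\big[\Sigma^{-1}\{2g^\top(X-\Theta)-g^\top g\}\big],\tag{1}$$

and otherwise $G=-\infty$.

The rows of $X,\Theta,g$ are written as column vectors $x_i,\theta_i,g_i$. Under the prior, $\theta_i\sim\mathcal N_p(0,\tau_i\Sigma)$, and $X^\circ$ and $Z$ have mean zero. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_j$ for the $L^j$ norm.

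For $a>0$ and $b\ge0$, the maximizer and the maximum of $2\phi-a\phi^2$ subject to $b\phi^2\le2\phi-a\phi^2$ are

$$\phi(a,b)=\min\Big(\frac1a,\frac2{a+b}\Big),\qquad \psi(a,b)=\begin{cases}1/a,&b\le a,\\ 4b/(a+b)^2,&b>a.\end{cases}$$

Since $\psi=\phi(2-a\phi)$ and $a\phi\le1$, we have

$$\frac1{a+b}\le\phi\le\psi\le2\phi\le\frac4{a+b}.\tag{2}$$

Both functions are nonincreasing in each argument and homogeneous of degree $-1$. Hence

$$a'\le\rho a,\ \ b'\le\rho b\quad\Longrightarrow\quad \phi(a',b')\ge\phi(a,b)/\rho,\ \ \psi(a',b')\ge\psi(a,b)/\rho.\tag{3}$$

In the definition of $\Psi$ we may replace each $\beta_i$ by $|\beta_i|$. Maximizing along rays then gives

$$\Psi(\tau,\omega)=\max_w\ \psi\Big(\sum_i(1+\tau_i)w_i^2,\ \omega\ell(w)\Big),\tag{4}$$

where $w$ ranges over probability vectors. From (2)–(4) and the definition of $\gamma$,

$$Q\le\Psi\le\frac q{1+\tau_{\min}},\qquad \Psi(\tau,\omega/\rho)\le\rho\,\Psi(\tau,\omega)\quad(\rho\ge1).\tag{5}$$

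### 2.1 Derivation of the basic inequality

In this subsection, we write a correctly specified distribution as a mixture of misspecified ones. This rests on a familiar fact from factor analysis: an unobserved normal regressor cannot be distinguished from noise.

Fix $\Theta$, a number $\omega_1>0$, and a projection $\Pi=VV^\top$, where $V$ is $p\times s$ with orthonormal columns and $s\le r$. Let $U$ be an $n\times s$ matrix of independent standard normal variables. Put

$$M=O_J\Theta+\Big(\frac{\omega_1}{1+\omega_1}\Big)^{1/2}UV^\top,\qquad \Sigma_1=(I_p+\omega_1\Pi)^{-1},$$

and, given $U$, draw $Y$ with parameter $(M,\Sigma_1)$. Marginally, $Y$ has parameter $(O_J\Theta,I_p)$. Conditionally, the noncentrality matrix is $\omega_1VU_Z^\top U_ZV^\top$, where $U_Z=O_2^\top U$.

Each row of $X-\Theta$ is the sum of a $\mathcal N_p(0,\Sigma_1)$ noise vector and an independent $\mathcal N_p(0,I_p-\Sigma_1)$ vector. These vectors are independent of $(X^\circ,Z,U_Z)$. Therefore

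$$\mathrm E[X-O_J^\top M\mid Y,U_Z]=(X-\Theta)\Sigma_1 .$$

Let $g$ be square integrable under $(O_J\Theta,I_p)$, and let $\mathcal E$ be an event determined by $U_Z$. Applying (1) conditionally on $U$ gives

$$\mathrm E[1_{\mathcal E}\,G(M,\Sigma_1,\Phi)]=\mathrm E\big[1_{\mathcal E}\{2\langle g,X-\Theta\rangle-\|g\|^2-\omega_1\|g\Pi\|^2\}\big].\tag{6}$$

**Theorem 1.** *Assume that $G(M,\Sigma,\Phi)$ is bounded below on $\mathcal M(\infty)$. Then $\Phi=\hat B_J$ almost everywhere. In particular, $\hat B_J$ is admissible on $\mathcal M(\infty)$ among the estimators on $J$, for all $p$ and $q$ and already for $r=1$.*

Thus some bound on the strength of the unrecorded variables has to be assumed. It is essential here that $\Sigma$ is unknown, since for known $\Sigma$ the James–Stein estimator does not use the residuals.

**Proof.** Take $\Theta=0$. The assumption makes $g$ square integrable under $(0,I_p)$. In (6), let $\mathcal E$ be the whole space, let $\Pi$ project onto a coordinate axis, and let $\omega_1\to\infty$. The left side is bounded below, so $\mathrm E\|g\Pi\|^2=0$. This holds for every axis, and hence $g=0$ almost everywhere. $\square$

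For finite $\omega$ the mixture must be truncated. Let $t$ satisfy $t\sqrt m\ge\sqrt r+2$, and put

$$\omega_1=\frac\omega{(1+t)^2},\qquad \delta=13q(1+\omega)\exp\{-(t\sqrt m-\sqrt r)^2/4\}.\tag{7}$$

Let $\mathrm E_\Theta$ denote expectation under $(O_J\Theta,I_p)$. The function $\bar g(X)=\mathrm E_\Theta[g\mid X]$ does not depend on $\Theta$. Put

$$\bar G(\Theta)=\mathrm E_\Theta[2\langle\bar g,X-\Theta\rangle-\|\bar g\|^2].$$

**Lemma 1.** *Let $0<\omega<\infty$ and $\Phi\in\mathcal D(\omega)$. Then $G(O_J\Theta,I_p,\Phi)\le\bar G(\Theta)\le qp$ for every $\Theta$. Moreover, for every orthogonal projection $\Pi$ of rank at most $r$,*

$$\omega_1\mathrm E_\Theta\|\bar g\Pi\|^2\le\bar G(\Theta)+p\delta.\tag{8}$$

**Proof.** The gain at $(O_J\Theta,I_p)$ is nonnegative, so (1) and the Cauchy–Schwarz inequality give $\|\bar g\|_2\le\|g\|_2\le2\sqrt{qp}$. The first assertion follows from Jensen's inequality and from $2\langle u,v\rangle-\|u\|^2\le\|v\|^2$.

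The largest singular value of an $m\times s$ standard normal matrix exceeds $\sqrt m+\sqrt s+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Let $\mathcal E$ be the event that the largest singular value of $U_Z$ is at most $(1+t)\sqrt m$. Then

$$\epsilon:=\mathrm P(\mathcal E^c)\le\exp\{-(t\sqrt m-\sqrt r)^2/2\}\le e^{-2}.$$

The event $\mathcal E$ is independent of $X$, and $(M,\Sigma_1)\in\mathcal M(\omega)$ on $\mathcal E$.

Put $\tilde g=\mathrm E[1_{\mathcal E}g\mid X]/(1-\epsilon)$ and

$$\mathcal L(f)=\mathrm E_\Theta[\|f\|^2+\omega_1\|f\Pi\|^2-2\langle f,X-\Theta\rangle].$$

By (6) and Jensen's inequality under $\mathrm P(\cdot\mid\mathcal E)$, we have $\mathcal L(\tilde g)\le0$. In particular, $\|\tilde g\|_2\le2\sqrt{qp}$. Also,

$$\tilde g-\bar g=\mathrm E\big[\{1_{\mathcal E}/(1-\epsilon)-1\}g\mid X\big],$$

so the conditional Cauchy–Schwarz inequality gives $\|\tilde g-\bar g\|_2\le2\{qp\epsilon/(1-\epsilon)\}^{1/2}$. Therefore

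$$\mathcal L(\bar g)\le\mathcal L(\tilde g)+\{4(1+\omega_1)+2\}\sqrt{qp}\,\|\tilde g-\bar g\|_2\le12qp(1+\omega)\Big(\frac\epsilon{1-\epsilon}\Big)^{1/2}\le p\delta .$$

This is (8). $\square$

### 2.2 Bounds on the gain

In this subsection, we apply (8) with projections that point along the signal.

**Theorem 2.** *Assume that*

*(i) $0<\omega<\infty$,*

*(ii) $t\sqrt m\ge\sqrt r+2$, and $\delta$ is given by (7).*

*Then, for every $\tau$,*

$$G^*(\tau,\omega)\le(1+t)^2\,p\,\{\Psi(\tau,\omega)+\delta\},\tag{9}$$

$$G^*(\tau,\omega)\le4qe^{q/4}\,p\,\Big\{\frac{(8q+1)(1+t)^2}{\omega(\tau_{\min}+p^{-1/2})}+\delta\Big\}.\tag{10}$$

For fixed $t$ and $\omega$, the remainder $\delta$ is exponentially small in $m$. The bounds cover estimators designed with knowledge of the pair $(\tau,\Sigma)$ at which the gain is evaluated. The bound (10) is needed near the origin, where $\Psi(0,\omega)=q$ for every $\omega$. Its term $p^{-1/2}$ reflects the classical limit for detecting a normal mean (Ingster and Suslina, 2003).

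**Proof.** Take $\Sigma=I_p$ and $\Phi\in\mathcal D(\omega)$, and let $\mathrm E$ include the prior. By Lemma 1, it suffices to bound $\mathrm E\bar G(\Theta)$.

Put $f_i=\bar g_i^\top x_i$ and $\beta_i=\mathrm Ef_i/\{p(1+\tau_i)\}$. Since $\mathrm E[\theta_i\mid X]=\tau_ix_i/(1+\tau_i)$,

$$\mathrm E\,\bar g_i^\top\theta_i=p\tau_i\beta_i,\qquad \mathrm E\,\bar g_i^\top(x_i-\theta_i)=p\beta_i .$$

The Cauchy–Schwarz inequality gives $\mathrm E\|\bar g_i\|^2\ge p(1+\tau_i)\beta_i^2$. Hence $\mathrm E\bar G\le p\gamma(\beta)$.

For $|I|\le r$, let $\Pi$ project onto the span of $\{\theta_i:i\in I\}$. For $i\in I$,

$$(p\tau_i\beta_i)^2=\{\mathrm E(\Pi\bar g_i)^\top\theta_i\}^2\le p\tau_i\,\mathrm E\|\Pi\bar g_i\|^2 .$$

Averaging (8) over the prior and maximizing over $I$, we obtain

$$\omega_1\ell(\beta)\le\gamma(\beta)+\delta .$$

If $\gamma(\beta)\le\Psi$, the required bound holds. Otherwise $(\omega/\rho)\ell(\beta)\le\gamma(\beta)$ with $\rho=(1+t)^2(1+\delta/\Psi)$. Then (5) gives $\gamma(\beta)\le\Psi(\tau,\omega/\rho)\le\rho\Psi$. This proves (9).

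For (10), let $\tilde{\mathrm E}$ refer to the prior with $\tilde\tau_i=\tau_i+p^{-1/2}$. Put

$$u_i=\frac{\tilde\tau_i}{1+\tilde\tau_i},\qquad y_i=\frac{(\tilde{\mathrm E}f_i^2)^{1/2}}{p(1+\tilde\tau_i)} .$$

Given $X$, the $\theta_i$ are independent $\mathcal N_p(u_ix_i,u_iI_p)$. Use (8) with the projection onto $\theta_i$, multiply by $\|\theta_i\|^2$, and average. With Jensen's inequality, this yields

$$\omega_1p^2\tilde\tau_i^2y_i^2\le\omega_1\tilde{\mathrm E}(\bar g_i^\top\theta_i)^2\le\tilde{\mathrm E}[\|\theta_i\|^2\bar G(\Theta)]+p^2\tilde\tau_i\delta.\tag{11}$$

In particular, each $y_i$ is finite. The moments of the posterior give

$$\tilde{\mathrm E}[\|\theta_i\|^2(x_j-\theta_j)\mid X]=\frac{c_{ij}\,x_j}{1+\tilde\tau_j},\qquad c_{ij}=u_i^2\|x_i\|^2+pu_i-2u_i\tilde\tau_i1_{\{i=j\}} .$$

Since $\|\chi_p^2\|_2\le p+1$, we have $(\tilde{\mathrm E}c_{ij}^2)^{1/2}\le(p+3)\tilde\tau_i\le4p\tilde\tau_i$. Dropping the term $-\|\bar g\|^2$ in $\bar G$,

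$$\tilde{\mathrm E}[\|\theta_i\|^2\bar G(\Theta)]\le2\sum_j\frac{\tilde{\mathrm E}[c_{ij}f_j]}{1+\tilde\tau_j}\le8p^2\tilde\tau_i\sum_jy_j .$$

Let $y=\max_iy_i$ and $\lambda=\omega_1(\tau_{\min}+p^{-1/2})$. Then (11) implies $\lambda y^2\le8qy+\delta$, and so

$$y\le8q/\lambda+(\delta/\lambda)^{1/2}\le(8q+1)/\lambda+\delta .$$

It remains to return to the original prior. Put $v_i=(1+\tilde\tau_i)/(1+\tau_i)\in[1,1+p^{-1/2}]$. The density of the original marginal law of $X$ with respect to the new one has second moment

$$\prod_i\Big\{1+\frac{(v_i-1)^2}{2v_i-1}\Big\}^{p/2}\le e^{q/2}$$

under $\tilde{\mathrm E}$. By the Cauchy–Schwarz inequality,

$$\mathrm E\bar G\le2\sum_i\frac{\mathrm Ef_i}{1+\tau_i}\le2e^{q/4}p\sum_iv_iy_i\le4qe^{q/4}py .$$

This proves (10). $\square$

## 3 Generalized ridge estimator

In this section, we show that generalized ridge estimators attain the bounds of Section 2. They correspond to $g=\operatorname{diag}(\beta)X$, that is,

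$$\Phi=P_J\{I_q-\operatorname{diag}(\beta)\}D_JP_J^\top A_J^\top Y,\tag{12}$$

with ridge parameters $\beta_i/\{d_{J,i}(1-\beta_i)\}$. As in Mori and Suzuki (2016), the $\beta_i$ depend on the data and may exceed one. Ours are functions of

$$T=\frac{m-p}p\,XS_F^{-1}X^\top .$$

Such estimators are equivariant under nonsingular linear transformations of the responses. We therefore take $\Sigma=I_p$ in all lemmas and proofs below.

We first describe $T$ when $S_F$ is noncentral. Assume that $p\le c_0m$ for a constant $c_0<1$. Constants $C$ and terms $O(1)$ depend only on $(q,r,c_0)$. Call a positive random variable $\xi$ *near one* if, for every $j$,

$$\|\xi-1\|_j+\|\xi^{-1}-1\|_j\le C_jp^{-1/2}\qquad(p\ge C_j),$$

where $C_j$ depends only on $(j,q,r,c_0)$. By Hölder's inequality, this property is preserved by products, inverses, maxima and convex combinations of a bounded number of variables. Only finitely many values of $j$ will be used.

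**Lemma 2.** *Let $z\sim\mathcal N_d(\mu,I_d)$ with $d\ge p/C$. Let $0\preceq H\preceq I_d$ and $\operatorname{rank}(I_d-H)\le r$. Then $\xi=z^\top Hz/(d+\mu^\top H\mu)$ is near one.*

**Proof.** Write $z=\mu+\varepsilon$. The numerator minus the denominator is $2\mu^\top H\varepsilon+\varepsilon^\top H\varepsilon-d$, whose $L^j$ norm is at most $C_j(d+\mu^\top H\mu)^{1/2}$. This bounds $\|\xi-1\|_j$.

Project $z$ onto a $(d-r-1)$-dimensional subspace that is orthogonal to $\mu$ and on which $H$ is the identity. This gives $z^\top Hz\ge\chi^2_{d-r-1}$. Also $(\mu^\top H\mu)^{1/2}\le(z^\top Hz)^{1/2}+|\zeta|$, where $\zeta=\mu^\top H\varepsilon/(\mu^\top H\mu)^{1/2}$ is centered normal with variance at most one (take $\zeta=0$ if $H\mu=0$). Hence

$$\xi^{-1}\le2+(d+2\zeta^2)/\chi^2_{d-r-1},$$

which has bounded moments. Finally, $\xi^{-1}-1=(1-\xi)\xi^{-1}$. $\square$

**Lemma 3.** *Let $\operatorname{rank}\Gamma\le r$, and let $\Pi_\Gamma$ project onto the row space of $\Gamma$. Put*

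$$\bar\Sigma=I_p+\Gamma^\top\Gamma/m,\qquad \bar T=X\bar\Sigma^{-1}X^\top/p,\qquad s_i=\theta_i^\top\bar\Sigma^{-1}\theta_i/p .$$

*There is a random variable $\rho\ge1$, near one uniformly in $\Theta$ and $\Gamma$, such that*

$$\rho^{-1}\bar T\preceq T\preceq\rho\bar T,\qquad \rho^{-1}\le\frac{T_{ii}}{1+s_i}\le\rho,\qquad \frac{X(I_p-\Pi_\Gamma)X^\top}p\succeq\rho^{-1}I_q .\tag{13}$$

**Proof.** We use two observations.

(a) Let $R\succ0$ be a random matrix of bounded size. Suppose that $u^\top Ru$ is near one for each fixed unit vector $u$, and that the diagonal entries of $R^{-1}$ have bounded moments. Then the extreme eigenvalues of $R$ are near one. Indeed, polarization bounds $R-I$, and $\lambda_{\max}(R^{-1})\le\operatorname{tr}R^{-1}$. This applies to $\mathcal W_q(d,I_q)/p$ with $d=p-O(1)$. Its quadratic forms are $\chi^2_d/p$, and the diagonal entries of its inverse are $p/\chi^2_{d-q+1}$.

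(b) Let $\varepsilon\sim\mathcal N_m(0,I_m)$, $\sigma>0$ and $\sigma^2+\|\mu\|^2/m=1$. Let $\mathcal H\ni\mu$ be a subspace of dimension $m'=m-O(1)$. Let $\Pi$, independent of $\varepsilon$, project onto a uniformly distributed subspace of $\mathcal H$ of dimension $\nu=m-p+O(1)$. Then $\|\Pi(\mu+\sigma\varepsilon)\|^2/(m-p)$ is near one.

To see this, condition on $\Pi$. By Lemma 2, the ratio of $\|\Pi(\mu+\sigma\varepsilon)\|^2$ to $\sigma^2\nu+\|\Pi\mu\|^2$ is near one. Moreover, $\|\Pi\mu\|^2$ has the law of $\|\mu\|^2\chi^2_\nu/(\chi^2_\nu+\chi^2_{m'-\nu})$. Hence $(\sigma^2\nu+\|\Pi\mu\|^2)/(m-p)$ is a convex combination of two variables near one.

Now condition on $X$. Choose a $p\times(q+r)$ matrix $V$ with orthonormal columns whose span contains the rows of $X$ and $\Gamma$, and such that $\Gamma V$ has orthogonal columns. Let $(V,V_\perp)$ be orthogonal. Put $\Lambda=V^\top\bar\Sigma V$, which is diagonal, and $Z_1=ZV\Lambda^{-1/2}$.

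The matrix $ZV_\perp$ is standard normal and independent of $Z_1$. Let $\Pi$ project onto the orthogonal complement of its columns, and put $R=Z_1^\top\Pi Z_1/(m-p)$. Block inversion gives

$$pT=XV\Lambda^{-1/2}R^{-1}\Lambda^{-1/2}V^\top X^\top,\qquad p\bar T=XV\Lambda^{-1}V^\top X^\top .$$

For a unit vector $u$, the vector $Z_1u$ has the form $\mu+\sigma\varepsilon$ in (b). So $u^\top Ru$ is near one.

Write the columns of $Z_1$ as $\mu_l+\sigma_l\varepsilon_l$. The $\mu_l$ are orthogonal and the $\varepsilon_l$ are independent. The number $(m-p)/(R^{-1})_{jj}$ is the squared distance from the $j$th column of $Z_1$ to the span of its other columns and of $ZV_\perp$. This distance can only decrease if we enlarge the span to contain $\mu_l$ and $\varepsilon_l$ separately for all $l\ne j$.

The orthogonal complement of the enlarged span is uniformly distributed in $\mathcal H=\{\mu_l:l\ne j\}^\perp$. It has dimension $\dim\mathcal H-p+1$ and is independent of $\varepsilon_j$. By (b), $(R^{-1})_{jj}$ has bounded moments. Now (a) gives the first part of (13).

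The second part follows from the first and from Lemma 2 with $H=\bar\Sigma^{-1}$. For the third, project the rows of $X$ onto a $(p-q-r)$-dimensional subspace orthogonal to the rows of $\Theta$ and $\Gamma$. This bounds $X(I_p-\Pi_\Gamma)X^\top$ below by a $\mathcal W_q(p-q-r,I_q)$ matrix, to which (a) applies. Take $\rho$ to be the largest of the factors obtained. $\square$

### 3.1 The estimator of Mori and Suzuki

In this subsection, we find how much misspecification the existing estimators tolerate. For $0<\alpha<2$, let $\hat B_{J,\alpha}$ be (12) with

$$\beta_i=\frac{\alpha(p-2)}{(m-p+3)\,x_i^\top S_F^{-1}x_i}.$$

The proof of Theorem 2 of Mori and Suzuki (2016) shows that its gain on $\mathcal M(0)$ is positive and proportional to $2\alpha-\alpha^2$. Their model selection criterion uses $\alpha=1$.

**Theorem 3.** *Assume that*

*(i) $k$, $r$, $J$, $\alpha$ and $\omega<\infty$ are fixed,*

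*(ii) $p\to\infty$ and $p/n\to c\in[0,1)$.*

*Then, for all large $p$, $\hat B_{J,\alpha}$ belongs to $\mathcal D(\omega)$ if $\alpha(1+\omega)<2$, and does not if $\alpha(1+\omega)>2$. For $\alpha=1<\omega$, there are points of $\mathcal M(\omega)$ along which $G/(qp)\to-(\omega-1)^2/(4\omega)$.*

So the choice $\alpha=1$ is safe for large $p$ when the unrecorded variables explain at most a fixed fraction, less than one half, of the residual variance in every direction. For larger $\omega$, lowering $\alpha$ restores domination. In the limit, however, this keeps at most the fraction $4\omega/(1+\omega)^2$ of the Bayes gain.

**Proof.** We have $\beta_i=\{\alpha+o(1)\}/T_{ii}$. The identity of Stein (1981) gives

$$G=\sum_i\mathrm E[2(p-2)\beta_i-\beta_i^2\|x_i\|^2].$$

By Lemmas 2 and 3, uniformly on $\mathcal M(\omega)$,

$$\frac Gp=\sum_i\Big[\frac{2\alpha+o(1)}{1+s_i}-\{\alpha^2+o(1)\}\frac{1+\|\theta_i\|^2/p}{(1+s_i)^2}\Big].$$

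Since $\|\theta_i\|^2/p\le(1+\omega)s_i$, every term is positive for large $p$ when $\alpha(1+\omega)<2$.

Conversely, take a unit vector $v$, $\Gamma^\top\Gamma=m\omega vv^\top$, and $\theta_i=\{p(1+\omega)s\}^{1/2}v$ for all $i$. Then

$$\frac G{qp}\to\frac{2\alpha}{1+s}-\frac{\alpha^2(1+s+\omega s)}{(1+s)^2}.$$

This is negative for large $s$ when $\alpha(1+\omega)>2$. For $\alpha=1$, take $s=(\omega+1)/(\omega-1)$. $\square$

### 3.2 Modified generalized ridge estimator

In this subsection, we construct an estimator that tolerates much larger $\omega$. The unrecorded variables can make the signal look too small by the factor $1+\omega$, but only in $r$ directions. We therefore inflate only the $r$ largest eigenvalues of the estimated signal.

For a symmetric matrix $H$, let $L_r(H)$ be the maximum of $\operatorname{tr}(\Pi H)$ over orthogonal projections of rank at most $r$. This is the sum of the positive numbers among the $r$ largest eigenvalues of $H$. The function $L_r$ is nonnegative, monotone, subadditive and 1-Lipschitz for the nuclear norm. If $H\succeq0$, then $L_r(H)\le\operatorname{tr}H$, with equality when $\operatorname{rank}H\le r$.

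Let $K$ be an integer with $2\le K\le\sqrt p$, and put $\kappa=K/\sqrt p$. Let $\mathcal S$ be the set of probability vectors in $\mathbb R^q$ whose entries are multiples of $1/K$. For $w\in\mathcal S$ and $W=\operatorname{diag}(w)$, define

$$a_w(T)=\sum_iw_i^2\max(T_{ii},1),\qquad b_w(T)=\omega\{L_r(W(T-I_q)W)+\kappa a_w(T)\}.$$

Put $\phi_w=\phi(a_w,b_w)$, $\psi_w=\psi(a_w,b_w)$, and

$$\pi_w=\frac{\psi_w^K}{\sum_{v\in\mathcal S}\psi_v^K},\qquad \hat\beta=\sum_{w\in\mathcal S}\pi_w\phi_w\,w .$$

Our estimator $\hat B_J^{\omega,K}$ is (12) with $\beta=(1-K^{-1/2})\hat\beta$. It uses $\omega$ and $r$, but not $\tau$. For $q=1$, with $T_+=\max(T,1)$, the formula reduces to

$$\hat\beta=\min\Big\{\frac1{T_+},\ \frac2{T_++\omega(T_+-1+\kappa T_+)}\Big\}.$$

Choosing the direction $w$ by Bayes risk and the magnitude by domination follows an idea of Tan (2015) for known covariance. Averaging shrinkage rules with data-dependent weights is in the spirit of George (1986).

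**Theorem 4.** *Let $c_0<1$. There are constants $K_0$ and $C_0\le\sqrt{K_0}/2$, depending only on $(q,r,c_0)$, with the following property. Assume that*

*(i) $p\le c_0m$,*

*(ii) $K_0\le K\le\sqrt p$,*

*(iii) $0<\omega<\infty$.*

*Then $G(M,\Sigma,\hat B_J^{\omega,K})>0$ for every $(M,\Sigma)\in\mathcal M(\omega)$. Moreover, for all $\tau$ and $\Sigma$,*

$$G_\tau(\Sigma,\hat B_J^{\omega,K})\ge\Big(1-\frac{C_0}{\sqrt K}\Big)\,p\,\max\Big\{\frac{\Psi(\tau,\omega)}{1+\eta},\ \frac{Q(\tau,\omega)}K\Big\},\tag{14}$$

*where $\eta=\kappa\min\{\omega,\ q(1+1/\tau_{\min})\}$.*

The assumption (ii) requires $p\ge K_0^2$. This threshold does not depend on $\omega$, on the design, or on the unknown parameters.

**Proof.** Put $\alpha=1-K^{-1/2}$ and $|\hat\beta|=\sum_i\hat\beta_i=\sum_w\pi_w\phi_w$. For $\rho\ge1$, write $\rho_*=1+2(\rho-1)/\kappa\ge\rho$. If $\rho$ is near one, then $\|\rho_*-1\|_j\le C_j/K$.

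*Step 1: comparison.* If $0\preceq T\preceq\rho T'$, then $a_w(T)\le\rho a_w(T')$ and

$$L_r(W(T-I_q)W)\le L_r(W(T'-I_q)W)+(\rho-1)a_w(T').$$

Since $\omega a_w\le b_w/\kappa$ and $\kappa\le1$, it follows that

$$a_w(T)\le\rho_*a_w(T'),\qquad b_w(T)\le\rho_*b_w(T').\tag{15}$$

*Step 2: the size of $\hat\beta$.* Let $\bar\psi=\sum_w\pi_w\psi_w$. The power mean inequality gives $\bar\psi\ge(|\mathcal S|^{-1}\sum_w\psi_w^K)^{1/K}$. Using $|\mathcal S|\le(K+1)^q$ and (2), we get

$$(K+1)^{-q/K}\max_w\psi_w\le\bar\psi\le\max_w\psi_w,\qquad \bar\psi/2\le|\hat\beta|\le\bar\psi.\tag{16}$$

Let $e_i\in\mathcal S$ be the coordinate vectors, and put $h(T)=\min_i\{a_{e_i}(T)+b_{e_i}(T)\}$. This depends only on the diagonal of $T$. We have $a_w+b_w\ge w_i^2(a_{e_i}+b_{e_i})$ for each $i$, and some $w_i$ is at least $1/q$. So (2) and (16) give

$$C^{-1}/h(T)\le|\hat\beta|\le C/h(T).$$

Take $\rho$ from Lemma 3, and put $h_0=h(\operatorname{diag}(1+s_i))$. Applying (15) to diagonal matrices gives $h_0/\rho_*\le h(T)\le\rho_*h_0$. Since $\mathrm E\rho_*^{-1}\ge1/\mathrm E\rho_*$, we obtain $\mathrm E|\hat\beta|\ge1/(Ch_0)$, and hence

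$$\mathrm E[(\rho_*-1)|\hat\beta|]\le\frac C{h_0}\mathrm E[(\rho_*-1)\rho_*]\le\frac CK\,\mathrm E|\hat\beta|.\tag{17}$$

*Step 3: the linear term in (1).* Let $\partial_i=x_i^\top\nabla_{x_i}$. Then $\partial_iT=e_ie_i^\top T+Te_ie_i^\top$. The nuclear norm of $W(\partial_iT)W$ is at most $2\operatorname{tr}(WTW)\le2a_w$. Thus, almost everywhere,

$$|\partial_ia_w|\le2a_w,\qquad |\partial_ib_w|\le\omega(2+2\kappa)a_w\le4b_w/\kappa .$$

By (3), both $|\partial_i\log\phi_w|$ and $|\partial_i\log\psi_w|$ are at most $4/\kappa$. So $|\partial_i\log\pi_w|\le8K/\kappa$, and

$$|\partial_i\hat\beta_i|\le(8K+4)\hat\beta_i/\kappa\le12\sqrt p\,\hat\beta_i .$$

The function $\hat\beta_i$ is locally Lipschitz in $X$ and bounded by $q$. Integration by parts, given $S_F$, therefore yields

$$\mathrm E\langle\operatorname{diag}(\hat\beta)X,X-\Theta\rangle=\sum_i\mathrm E[p\hat\beta_i+\partial_i\hat\beta_i]\ge(p-12\sqrt p)\,\mathrm E|\hat\beta|.\tag{18}$$

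*Step 4: the quadratic term in (1).* Write $\bar T=T_0+T_1$, where

$$T_0=X(I_p-\Pi_\Gamma)X^\top/p,\qquad T_1=X\Pi_\Gamma\bar\Sigma^{-1}\Pi_\Gamma X^\top/p .$$

On $\mathcal M(\omega)$ we have $\bar\Sigma\preceq(1+\omega)I_p$. Hence $XX^\top/p\preceq\bar T+\omega T_1$. By (13),

$$T_1\preceq\rho T-\rho^{-1}I_q\preceq T-I_q+(\rho-1)(T+I_q).$$

Since $T_1\succeq0$ has rank at most $r$,

$$\operatorname{tr}(WT_1W)=L_r(WT_1W)\le L_r(W(T-I_q)W)+2(\rho-1)a_w .$$

Thus $\omega\operatorname{tr}(WT_1W)\le\rho_*b_w$. Also $\operatorname{tr}(W\bar TW)\le\rho a_w$, so $\|WX\|^2\le p\rho_*(a_w+b_w)$. By convexity and $\phi_w(a_w+b_w)\le2$,

$$\|\operatorname{diag}(\hat\beta)X\|^2\le\sum_w\pi_w\phi_w^2\|WX\|^2\le2p\rho_*|\hat\beta|.\tag{19}$$

Substituting (17)–(19) into (1) gives

$$G\ge2\alpha p\,\mathrm E|\hat\beta|\Big\{1-\frac{12}{\sqrt p}-\alpha\Big(1+\frac CK\Big)\Big\}\ge2\alpha p\,\mathrm E|\hat\beta|\Big\{\frac1{\sqrt K}-\frac{12+C}K\Big\}.$$

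This is positive when $K_0$ is large enough, which proves the domination.

*Step 5: the gain under the prior.* Now $\Gamma=0$. With $\Delta=\operatorname{diag}(1+\tau_i)$, the marginal law of $\Delta^{-1/2}XX^\top\Delta^{-1/2}$ is $\mathcal W_q(p,I_q)$. By Lemma 3 and observation (a) in its proof, there is $\rho\ge1$, near one, such that both $T$ and $XX^\top/p$ lie between $\rho^{-1}\Delta$ and $\rho\Delta$. In particular,

$$\frac{1+\tau_i}\rho\le\frac{\|x_i\|^2}p\le\rho^2T_{ii}.$$

Taking the posterior mean in (1) and using convexity,

$$\frac{G_\tau}p=\mathrm E\sum_i\Big(\frac{2\alpha\hat\beta_i}{1+\tau_i}-\alpha^2\hat\beta_i^2\Big)\frac{\|x_i\|^2}p\ge\alpha\,\mathrm E\sum_w\pi_w\Big(\frac{2\phi_w}\rho-\rho^2a_w\phi_w^2\Big).$$

We have $\psi_w=2\phi_w-a_w\phi_w^2$, $a_w\phi_w^2\le\phi_w\le\psi_w$, and $2(1-1/\rho)\le\rho^2-1$. So the right side is at least $\alpha\,\mathrm E[\bar\psi\{1-2(\rho^2-1)\}]$.

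Put $\Psi_K=\max_{w\in\mathcal S}\psi(a_w(\Delta),b_w(\Delta))$. By (3), (15) and (16),

$$(K+1)^{-q/K}\Psi_K/\rho_*\le\bar\psi\le\rho_*\Psi_K .$$

Consequently

$$\frac{G_\tau}p\ge\alpha\Psi_K\Big\{\frac{(K+1)^{-q/K}}{1+C/K}-\frac C{\sqrt p}\Big\}\ge\Big(1-\frac C{\sqrt K}\Big)\Psi_K.\tag{20}$$

It remains to bound $\Psi_K$ from below. Write $a=\sum_i(1+\tau_i)w_i^2$ and $b=\omega\ell(w)$, so that $a_w(\Delta)=a$ and $b_w(\Delta)=b+\omega\kappa a$.

First take $w=e_i$ with $\tau_i=\tau_{\min}$. Since $\tau_i+\kappa(1+\tau_i)\le K(\tau_i+p^{-1/2})$, (2) gives $\Psi_K\ge Q/K$.

Next, for any $w$, we have $a\le q(1+1/\tau_{\min})\ell(w)$ when $\tau_{\min}>0$. In all cases, therefore, $\omega\kappa a\le\eta\max(a,b)$. As $\psi(a,b)=\psi(a,\max(a,b))$, (3) gives

$$\psi(a,b+\omega\kappa a)\ge\psi(a,b)/(1+\eta).$$

Finally, let $w$ attain the maximum in (4). Round every entry except a largest one down to a multiple of $1/K$, and add the remainder to that largest entry. The result $w'\in\mathcal S$ satisfies $w_i'\le(1+q^2/K)w_i$ for all $i$. By (3),

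$$\Psi_K\ge\frac{\Psi}{(1+\eta)(1+q^2/K)^2}.$$

Together with (20), this proves (14). Increase $K_0$ if necessary so that $C_0\le\sqrt{K_0}/2$. $\square$

### 3.3 Asymptotic optimality

In this subsection, we combine Theorems 2 and 4. Both $\omega$ and $\tau$ may vary with $n$.

**Theorem 5.** *Assume that*

*(i) $k$, $r$ and $J$ are fixed,*

*(ii) $p\to\infty$ and $p/n\to c\in[0,1)$,*

*(iii) $\omega>0$ and $\log\{(1+\omega)(1+\tau_{\min})\}=o(n)$.*

*Then*

$$G^*(\tau,\omega)\asymp\frac p{1+\tau_{\min}+\omega(\tau_{\min}+p^{-1/2})},$$

*and $\hat B_J^{\omega,K}$ attains this order for any fixed $K\ge K_0$. Assume in addition that*

*(iv) $\min(\omega,1/\tau_{\min})=o(\sqrt p)$.*

*Then*

$$\frac{G^*(\tau,\omega)}{p\,\Psi(\tau,\omega)}\to1,$$

*and $\hat B_J^{\omega,K}$ attains this limit whenever $K\to\infty$ and $K\{1+\min(\omega,1/\tau_{\min})\}=o(\sqrt p)$.*

The assumption (iii) serves only to make $\delta$ negligible. The theorem has three consequences under (i) and (ii).

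First, for fixed $\omega$, the single estimator with $K=\lceil p^{1/4}\rceil$ is asymptotically optimal for every fixed $\tau$. The unique unconstrained maximizer of $\gamma$ is $\beta_i=1/(1+\tau_i)$. So the whole Bayes gain can be kept in the limit if and only if

$$\omega\max_{|I|\le r}\sum_{i\in I}\frac{\tau_i}{(1+\tau_i)^2}\le\sum_{i=1}^q\frac1{1+\tau_i}.$$

Second, the risk of $\hat B_J$ at $M=0$ is $qp$, and

$$\frac{G^*(0,\omega)}{qp}\to\begin{cases}1,&\omega/\sqrt p\to0,\\ 0,&\omega/\sqrt p\to\infty.\end{cases}$$

Here (iii) is not needed, because $G^*$ is nonincreasing in $\omega$.

Third, the consistency theorems of Mori and Suzuki assume that dropping a relevant variable creates a noncentrality of order $np$. If one variable of that strength may be unrecorded, then $\omega\asymp p$. The best gain is then of order $\sqrt p$ at the origin, and it stays bounded for fixed $\tau_{\min}>0$.

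**Proof.** We have $1/Q\le(1+\omega)(1+\tau_{\min})$. By (iii), we can let $t\to0$ so slowly that $t\sqrt m\to\infty$ and $\delta=o(Q)$. Then (5) and (9) give

$$G^*\le\{1+o(1)\}p\Psi\le\frac{Cp}{1+\tau_{\min}},$$

and (10) gives

$$G^*\le\frac{Cp}{\omega(\tau_{\min}+p^{-1/2})}+o(pQ).$$

Taking the smaller bound yields $G^*\le CpQ$.

For the reverse inequalities, apply Theorem 4 with $c_0=(1+c)/2$. For large $p$ the estimator belongs to $\mathcal D(\omega)$, and its gain is at least $pQ/(2K)$. Under (iv), a sequence $K$ with the stated properties exists. For any such sequence, $\eta\to0$ and $C_0/\sqrt K\to0$. So (14) gives $G_\tau\ge\{1-o(1)\}p\Psi$. $\square$

## 4 Numerical study

In this section, we evaluate the limits for $q=r=1$. The entries come from the formulas above and are not simulations.

| | $\omega=4$ | $\omega=16$ | $\omega=100$ |
|---|---|---|---|
| Best fraction of the Bayes gain, $\tau=0$ | 1 | 1 | 1 |
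| Best fraction, $\tau=0.1$ | 1 | 0.966 | 0.357 |
| Best fraction, $\tau=1$ | 0.889 | 0.395 | 0.077 |
| Best fraction, $\tau=10$ | 0.677 | 0.241 | 0.043 |
| Bound on the fraction kept by a dominating $\hat B_{J,\alpha}$ | 0.640 | 0.221 | 0.039 |
| Excess risk of $\hat B_{J,1}$ in Theorem 3, divided by $p$ | 0.56 | 3.52 | 24.50 |

The first four rows show $(1+\tau)\Psi(\tau,\omega)$, which our estimator attains in the limit. Its advantage over lowering $\alpha$ is largest for weak signals, where shrinkage matters most. The last row shows the possible cost of ignoring an unrecorded variable.

## 5 Conclusion

We studied how far the squared-risk domination theorem of Mori and Suzuki extends when the full model is also wrong. One unrecorded variable of unrestricted strength rules out every improvement. Under a bound $\omega$ on the strength and the assumptions of Theorem 5, we found the order of the best possible gain and, under (iv), its exact constant. Generalized ridge estimators attain both.

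We have not determined the exact constant when (iv) fails. We have also not computed $K_0$, so the domination by our estimator is proved only for sufficiently large $p$.
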